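# The Complexity of Relaxed Wasserstein Barycenters for Mixtures of Radially Contoured Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Wang and Zhang recently introduced a relaxed Wasserstein distance for radial mixtures, in which every mixture may have its own generator. Its barycenter solves a linear program of exponential size. We ask what the freedom to choose the generators costs in computation. The answer depends on one number, a bound $\kappa$ on the ratios $\mathbb E R^2/(\mathbb E R)^2$ of the radii of the generators. For mixtures on $\mathbb R^d$ with $n$ components in total, we compute an exact barycenter in time $n^{O(d\kappa+d\log d)}$ times a polynomial in the input length, however many different generators occur. In particular, log-concave generators give polynomial time in every fixed dimension. Under the Exponential Time Hypothesis the term $d\kappa$ in the exponent is necessary. Without a bound on $\kappa$, the problem is NP-hard already on the line.

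## 1. Introduction

Wasserstein barycenters [1] are a standard way to average probability distributions. For mixture models, it is common to simplify the problem by transporting whole components. This was done for Gaussian mixtures in [8, 11] and for more general mixtures in [12]. Chen, Wang and Zhang [6] did it for radial mixture models (RMMs). The distinctive feature of their distance $RW_2$ is that different mixtures may be built from different generators. They reduce the barycenter of $N$ mixtures with $K_1,\dots,K_N$ components to a linear program with $K_1\cdots K_N$ variables. Their experiments use one common generator.

For discrete measures, Altschuler and Boix-Adserà proved that the corresponding linear program can be solved in polynomial time in fixed dimension [3], and that it is NP-hard when the dimension grows [4]. Another exact algorithm in fixed dimension is given in [21], and an approximation scheme in [19]. The algorithm of [3] enumerates the cells of a hyperplane arrangement, as do the earlier algorithms for quadratic maximization of fixed rank [2].

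These results do not decide the case of RMMs. With $s$ different generators, the components span a space of dimension up to $d+s$, so the exponent obtained from [3] grows linearly with $s$. When each mixture has its own generator, the running time is exponential even for $d=1$. This leads to the following question: *in fixed dimension, can the $RW_2$ barycenter of mixtures from many different families be computed in polynomial time?*

In this paper, we show that the tails of the generators decide the answer, and their number plays no role. Theorem 3.2 gives an exact algorithm with exponent $O(d\kappa+d\log d)$. Theorem 4.1 shows that this exponent is optimal up to a constant factor whenever $\kappa$ exceeds $\log d$ and an absolute constant. It also shows that for unrestricted generators the relaxed barycenter is NP-hard on the line, although the ordinary barycenter there is just an average of quantile functions. The main new step is Proposition 3.7, which counts nearly optimal solutions without any bound on the rank.

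Section 2 collects the known results that we use. Section 3 gives the algorithm, and section 4 the lower bounds. Section 5 treats concrete generators, and section 6 lists what remains open.

## 2. Review of related results

### 2.1. Radially contoured distributions

A radially contoured distribution on $\mathbb R^d$ is the law of $m+R\Theta$. Here $\Theta$ is uniform on $\mathbb S^{d-1}$, and $R\ge0$ is square integrable and independent of $\Theta$. If $q\in L^2(0,1)$ is the quantile function of $R$, then
$$W_2(\nu,\nu')^2=\|m-m'\|^2+\|q-q'\|_{L^2}^2. \tag{2.1}$$
For continuous generators this is proved in [7]. In general, after centering, the lower bound follows from $\|x-y\|\ge|\|x\|-\|y\||$. It is attained by using the same $\Theta$ and coupling the radii monotonically. Thus the radially contoured distributions form a convex cone in the Hilbert space $H=\mathbb R^d\oplus L^2(0,1)$.

A generator $\rho$ fixes the law of $R$ up to scale. We normalize its quantile function $q_\rho$ by $\int_0^1q_\rho=1$. The distribution $R_d(m,c,\rho)$ is then the point $(m,cq_\rho)$ of $H$, and $c\ge0$ is its mean radius.

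### 2.2. The $RW_2$ barycenter

Consider weights $\lambda_j>0$ with sum $1$, and mixtures
$$\mu_j=\sum_{k=1}^{K_j}\pi_j^k\,R_d(m_j^k,c_j^k,\rho_j),\qquad j=1,\dots,N.$$
Write $q_j=q_{\rho_j}$, $x_j^k=(m_j^k,c_j^kq_j)$ and $n=\sum_jK_j$. The distance $RW_2$ is the Wasserstein distance between the discrete measures $\sum_k\pi_j^k\delta_{x_j^k}$ on $H$. For a tuple $\mathbf k=(k_1,\dots,k_N)$, put
$$\bar x(\mathbf k)=\sum_j\lambda_jx_j^{k_j},\qquad \operatorname{cost}(\mathbf k)=\sum_j\lambda_j\|x_j^{k_j}\|^2-\|\bar x(\mathbf k)\|^2.$$
By [6, section 3.5], the minimum of $\sum_j\lambda_jRW_2(\mu_j,\mu)^2$ equals
$$MRW_2^2=\min_{w\in\Pi(\pi_1,\dots,\pi_N)}\sum_{\mathbf k}w_{\mathbf k}\operatorname{cost}(\mathbf k), \tag{2.2}$$
where $\Pi(\pi_1,\dots,\pi_N)$ is the set of couplings. An optimal $w$ gives the barycenter whose components are the $\bar x(\mathbf k)$, with weights $w_{\mathbf k}$. These components need not share a generator. We therefore let the competitor $\mu$ be any finite weighted list of radially contoured distributions, which is also what the proof in [6] uses.

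Problem (2.2) depends on the generators only through the matrix $G_{ij}=\langle q_i,q_j\rangle$. Since the $q_j$ are nondecreasing with mean $1$, Chebyshev's integral inequality gives the first of the following properties:
$$G_{ij}\ge1\ \text{ for all }i,j,\qquad (G_{ij}-1)_{i,j}\succeq0. \tag{2.3}$$
The second holds because $G_{ij}-1=\langle q_i-1,q_j-1\rangle$. The input consists of $\lambda,\pi,m,c$ and $G$. We take these to be rational, of total bit length $\ell$. Irrational data are treated in section 5.

### 2.3. Reduction to a single tuple

We use the following consequence of the ellipsoid method.

**Proposition 2.1** ([3, Proposition 3.2]). *For any rational cost, an optimal vertex of (2.2) can be found in polynomial time with polynomially many calls to an oracle that, given rational numbers $\varphi_j^k$, minimizes $\operatorname{cost}(\mathbf k)-\sum_j\varphi_j^{k_j}$. The polynomials are in $n$ and in the bit lengths of the marginals and of one cost entry. The vertex has at most $n-N+1$ nonzero entries.*

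For our cost, the oracle has to maximize a function of the form
$$\Phi(\mathbf k)=\|\bar x(\mathbf k)\|^2+\sum_jp_j^{k_j}, \tag{2.4}$$
where the $p_j^k$ are arbitrary rational numbers.

## 3. The barycenter for generators with bounded tail ratio

### 3.1. The tail ratio and the main theorem

**Definition 3.1.** The *tail ratio* of a generator is $\kappa(\rho)=\|q_\rho\|^2=\mathbb ER^2/(\mathbb ER)^2\ge1$.

**Theorem 3.2.** *If $\kappa(\rho_j)\le\kappa$ for all $j$, then an exact $RW_2$ barycenter with at most $n-N+1$ components can be computed deterministically in time*
$$C(d,\kappa)\,n^{O(d\kappa+d\log d)}\,\ell^{O(1)}.$$
*The constants implied by $O(\cdot)$ are absolute.*

The proof occupies the next three subsections. It applies to arbitrary points $x_j^k$ of a Hilbert space that satisfy one geometric condition.

### 3.2. Nearly optimal tuples

Let $E$ be a subspace of dimension $r\ge1$, with orthogonal projection $P$. To a pair of tuples $\mathbf k,\mathbf k'$ we attach the *increments* $\xi_j=\lambda_j(x_j^{k_j'}-x_j^{k_j})$ and the quantities
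$$D=\sum_j\xi_j=\bar x(\mathbf k')-\bar x(\mathbf k),\qquad D_S=\sum_{j\in S}\xi_j,\qquad \delta=\delta(\mathbf k,\mathbf k')=\|PD\|.$$
Let $\Phi^*$ be the maximum of (2.4). A tuple is *$\eta$-optimal* if $\Phi(\mathbf k)\ge\Phi^*-\eta^2$.

**Definition 3.3.** A pair of tuples is *$\eta$-coherent* if $\langle D_S,D_{S^c}\rangle\ge-\eta^2$ for every $S\subset\{1,\dots,N\}$. For $\Lambda\ge1$, the points $x_j^k$ are *$\Lambda$-tame over $E$* if, for every $\eta\ge0$, every $\eta$-coherent pair satisfies
$$\sum_j\|\xi_j-P\xi_j\|\le\Lambda(\delta+2\eta). \tag{3.1}$$

**Lemma 3.4.** *Any two $\eta$-optimal tuples are $\eta$-coherent.*

*Proof.* Exchange the coordinates in $S$ between $\mathbf k$ and $\mathbf k'$. The terms $p_j^k$ keep their total. With $x=\bar x(\mathbf k)$, the sum of the two values of $\Phi$ therefore changes by
$$\|x+D_S\|^2+\|x+D_{S^c}\|^2-\|x\|^2-\|x+D\|^2=-2\langle D_S,D_{S^c}\rangle.$$
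This change is at most $2\eta^2$. ∎

The radial structure enters only through the next lemma.

**Lemma 3.5.** *If $G$ satisfies (2.3) and $G_{jj}\le\kappa$ for all $j$, then the components $x_j^k$ are $\sqrt\kappa$-tame over $E=\mathbb R^d\oplus\mathbb R\mathbf 1$, where $\mathbf 1$ is the constant function.*

*Proof.* The components of $\mu_j$ share a generator, so $\xi_j=(y_j,b_jq_j)$ with $b_j\in\mathbb R$. Hence $P\xi_j=(y_j,b_j\mathbf 1)$ and $\|\xi_j-P\xi_j\|\le\sqrt\kappa\,|b_j|$.

Take $S=\{j:b_j\ge0\}$. Let $b_+$ and $b_-$ be the sums of $|b_j|$ over $S$ and $S^c$. Let $Y_S$ and $Y_{S^c}$ be the corresponding sums of $y_j$, and $Y=Y_S+Y_{S^c}$. Since $G_{ij}\ge1$,
$$-\eta^2\le\langle D_S,D_{S^c}\rangle\le\langle Y_S,Y_{S^c}\rangle-b_+b_-\le\tfrac14\|Y\|^2-b_+b_-.$$
It follows that
$$\Big(\sum_j|b_j|\Big)^2=(b_+-b_-)^2+4b_+b_-\le(b_+-b_-)^2+\|Y\|^2+4\eta^2=\delta^2+4\eta^2,$$
which gives (3.1). ∎

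**Lemma 3.6.** *For $\Lambda$-tame points, every $\eta$-coherent pair satisfies, with $s=\delta+2\eta$,*
$$\|D\|\le\delta+\Lambda s,\qquad\sum_j\|P\xi_j\|\le3\sqrt r\Lambda s,\qquad\sum_j\|\xi_j\|\le4\sqrt r\Lambda s.$$

*Proof.* The first bound follows from (3.1). Coherence gives $\|D_S-D_{S^c}\|^2\le\|D\|^2+4\eta^2$ for every $S$. For a unit vector $\theta\in E$, choose $S=\{j:\langle\theta,\xi_j\rangle\ge0\}$. Then $\sum_j|\langle\theta,\xi_j\rangle|\le(\|D\|^2+4\eta^2)^{1/2}$. Averaging over $\theta$, we obtain
$$\omega_r\sum_j\|P\xi_j\|\le(\|D\|^2+4\eta^2)^{1/2}, \tag{3.2}$$
where $\omega_r\ge\sqrt{2/(\pi r)}$ is the mean of $|\theta_1|$ on $\mathbb S^{r-1}$. The right side is at most $2\Lambda s$, which gives the second bound. Adding (3.1) gives the third. ∎

### 3.3. The number of nearly optimal tuples

A set of tuples is *$\sigma$-separated* if $\delta\ge\sigma$ for all its distinct pairs.

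**Proposition 3.7.** *Let the points be $\Lambda$-tame over $E$, and set*
$$T=\big\lceil96^2r\Lambda^2+16r\log(r+1)\big\rceil.$$
*For every $\eta>0$, an $\eta/2$-separated set $X$ of $\eta$-optimal tuples has at most $C(r,\Lambda)\,n^{r+3T}$ elements.*

The idea is that a tuple and its nearest neighbor lie, up to a small error, on opposite sides of one of at most $n^2$ hyperplanes. Many tuples therefore lie close to the same hyperplane, and their differences are almost orthogonal to its normal. Tameness limits how often this can be repeated. We measure progress by a trace and a determinant. The determinant is the potential familiar from linear bandits [10].

*Proof.* We use a thinning principle. If $\Gamma\ge1$, a $\sigma$-separated set has a $\Gamma\sigma$-separated subset of relative size at least $(3\Gamma)^{-r}$. To see this, take a maximal such subset and compare volumes of balls in $E$.

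First choose a $2N\eta$-separated set $X_0\subset X$ with $|X_0|\ge(12N)^{-r}|X|$. By Lemmas 3.4 and 3.6, all pairs in $X_0$ satisfy
$$\|D\|\le3\Lambda\delta,\quad\sum_j\|\xi_j-P\xi_j\|\le2\Lambda\delta,\quad\sum_j\|P\xi_j\|\le6\sqrt r\Lambda\delta,\quad\|\xi_j\|\le8\sqrt r\Lambda\delta. \tag{3.3}$$
We will construct sets $X_0\supset X_1\supset\cdots$ and unit vectors $e_1,e_2,\dots$ such that every pair in $X_t$ satisfies
$$|\langle e_i,D\rangle|\le\frac{\delta}{2rT},\qquad i\le t. \tag{3.4}$$

**Step 1: the potentials.** Define
$$A_t=\Big(I+r\sum_{i\le t}e_i\otimes e_i\Big)^{-1},\qquad|x|_t^2=\langle x,A_tx\rangle+\frac{\|x\|^2}r.$$
Then $0\preceq A_t\preceq I$, and $|\cdot|_t$ is a norm with $|x|_t\le2\|x\|$. Let $B_t$ be the symmetric operator on $E$ with $\langle y,B_ty\rangle=|y|_t^2$. If $e_{t+1}=\xi/\|\xi\|$, the Sherman–Morrison formula gives
$$B_{t+1}=B_t-u\otimes u,\qquad u=\frac{PA_t\xi}{|\xi|_t}.$$
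The trace decreases by $\|u\|^2$, and the determinant is multiplied by $1-\langle u,B_t^{-1}u\rangle$. Call $\xi\neq0$ *useful* at step $t$ if
$$\|u\|\ge\frac1{96\Lambda}\qquad\text{or}\qquad\langle u,B_t^{-1}u\rangle\ge\frac1{16}.$$
We have $B_0=(1+1/r)I$ and $B_t\succeq I/r$. So the trace can decrease by at most $r$ in total, and the logarithm of the determinant by at most $r\log(r+1)$. Hence at most $T$ steps can add a useful vector.

**Step 2: a useful increment.** Let $t\le T$, and take two distinct tuples in $X_t$. Call $j$ *large* if $\|\xi_j\|\ge\delta/(4N)$. We claim that $\xi_j$ is useful for some large $j$. Write $y_j=P\xi_j$ and $z_j=\xi_j-y_j$.

Suppose first that some large $j$ satisfies
$$|y_j|_t\ge4\|z_j\|+\frac{2\|y_j\|}{\sqrt r}. \tag{3.5}$$
Then $y_j\ne0$ and $|\xi_j|_t\le2|y_j|_t$. Moreover,
$$\langle A_t\xi_j,y_j\rangle\ge|y_j|_t^2-\frac{\|y_j\|^2}r-\|z_j\|\,|y_j|_t\ge\frac12|y_j|_t^2.$$
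Thus $\langle u,y_j\rangle\ge|y_j|_t/4$. The Cauchy–Schwarz inequality gives $\langle u,B_t^{-1}u\rangle\ge1/16$, so $\xi_j$ is useful.

Suppose now that (3.5) fails for every large $j$. By (3.3),
$$\sum_{j\text{ large}}|\xi_j|_t\le\sum_j\Big(6\|z_j\|+\frac{2\|y_j\|}{\sqrt r}\Big)\le24\Lambda\delta.$$
On the other hand, (3.4) gives
$$\|D-A_tD\|=\Big\|A_t\,r\sum_{i\le t}\langle e_i,D\rangle e_i\Big\|\le\frac\delta2,$$
so $\sum_j\|PA_t\xi_j\|\ge\|PA_tD\|\ge\delta/2$. The indices that are not large contribute at most $\delta/4$ to this sum. Hence some large $j$ has $\|PA_t\xi_j\|\ge|\xi_j|_t/(96\Lambda)$, and this $\xi_j$ is useful.

**Step 3: the set $X_{t+1}$.** Let $t<T$ and $|X_t|\ge2$. For each $\mathbf k\in X_t$, choose a nearest neighbor $\mathbf k'\in X_t$, at distance $\delta_{\mathbf k}$, and a large useful index $j$ for this pair. Label $\mathbf k$ by $(j,k_j,k_j')$ and by $\lfloor\log_2\delta_{\mathbf k}\rfloor$.

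There are at most $n^2$ triples, and each determines $\xi_j$. Since
$$\frac{\delta_{\mathbf k}}{4N}\le\|\xi_j\|\le8\sqrt r\Lambda\delta_{\mathbf k},$$
each triple occurs with at most $2+\log_2(32N\sqrt r\Lambda)$ scales. Let $X'$ be a largest class of tuples with the same label. Its elements share $\xi=\xi_j$ and $\Delta=p_j^{k_j'}-p_j^{k_j}$. They also have $\delta_{\mathbf k}\in[\sigma,2\sigma)$ for a common $\sigma$. In particular, $X'$ is $\sigma$-separated.

Let $\mathbf k\in X'$. Replacing $k_j$ by $k_j'$ in $\mathbf k$, or $k_j'$ by $k_j$ in $\mathbf k'$, increases $\Phi$ by at most $\eta^2$. Therefore
$$2\langle\bar x(\mathbf k),\xi\rangle+\Delta\le\eta^2,\qquad2\langle\bar x(\mathbf k'),\xi\rangle+\Delta\ge-\eta^2.$$
By (3.3), $\|\bar x(\mathbf k')-\bar x(\mathbf k)\|\le6\Lambda\sigma$. Thus
$$2\langle\bar x(\mathbf k),\xi\rangle+\Delta\in\big[-\eta^2-12\Lambda\sigma\|\xi\|,\ \eta^2\big]\qquad\text{for all }\mathbf k\in X'.$$
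Since $\delta_{\mathbf k}\ge2N\eta$, we have $\|\xi\|\ge\eta/2$, and so $\eta^2/\|\xi\|\le2\eta<2\sigma$. Put $e_{t+1}=\xi/\|\xi\|$. Then every pair in $X'$ satisfies
$$|\langle e_{t+1},D\rangle|\le\frac{\eta^2}{\|\xi\|}+6\Lambda\sigma\le8\Lambda\sigma.$$
Thin $X'$ to a $16rT\Lambda\sigma$-separated set $X_{t+1}$. Then (3.4) holds at step $t+1$, and $|X_t|\le C(r,\Lambda)\,n^3|X_{t+1}|$.

Every step adds a useful vector. If the construction reached $t=T$ with $|X_T|\ge2$, Step 2 would supply one more useful vector, contradicting Step 1. Hence $|X_t|\le1$ for some $t\le T$, and the bound follows. ∎

### 3.4. The algorithm

**Theorem 3.8.** *Let the points $x_j^k$ be $\Lambda$-tame over a subspace of dimension $r$. Suppose that the weights and the inner products among the $x_j^k$, and among the $Px_j^k$, are given rationals of total length $\ell$. Then an optimal vertex of (2.2) can be computed in time*
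$$C(r,\Lambda)\,n^{O(r\Lambda^2+r\log(r+1))}\,\ell^{O(1)}.$$

*Proof.* By Proposition 2.1, it suffices to maximize (2.4). Fix a maximizer $\mathbf k^*$ for the analysis. We maintain a number $\eta>0$ and a list $\mathcal L$ of tuples with three properties:

1. All tuples in $\mathcal L$ are $\eta$-optimal.
2. The list is $\eta/2$-separated.
3. Some $\mathbf k\in\mathcal L$ has $\delta(\mathbf k,\mathbf k^*)\le\eta$.

They hold initially for a single arbitrary tuple and a large power of two $\eta$, of polynomial bit length.

Rescale every nonzero vector $\lambda_j(x_j^{k'}-x_j^k)$ by a power of two so that its norm lies in $[1,2)$. Let $\mathcal V$ consist of these vectors and $0$, so that $|\mathcal V|\le n^2$. Put $\Lambda_1=\lceil12\sqrt r\Lambda\rceil$ and $M=256\Lambda_1^2$. One round consists of the following operations.

- For each $\mathbf k\in\mathcal L$ and all $v_1,\dots,v_M\in\mathcal V$, form
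$$z=\bar x(\mathbf k)+\frac{\Lambda_1\eta}M\sum_{i=1}^Mv_i.$$
Compute a *candidate* tuple $\mathbf k(z)$ that maximizes
$$\Phi(\mathbf k')-\|\bar x(\mathbf k')-z\|^2=\sum_j\Big(2\lambda_j\langle z,x_j^{k_j'}\rangle+p_j^{k_j'}\Big)-\|z\|^2$$
over $\mathbf k'$. This is done separately for each $j$.
- Discard every candidate whose value of $\Phi$ is more than $\eta^2/64$ below that of the best candidate.
- Replace $\mathcal L$ by a maximal $\eta/4$-separated subset of the remaining candidates, and replace $\eta$ by $\eta/2$.

We check that the three properties persist. Take $\mathbf k$ as in property 3. By Lemmas 3.4 and 3.6, the increments from $\mathbf k$ to $\mathbf k^*$ satisfy $\sum_j\|\xi_j\|\le\Lambda_1\eta$. Therefore
$$\bar x(\mathbf k^*)-\bar x(\mathbf k)\in\Lambda_1\eta\operatorname{conv}\mathcal V.$$
We now use Maurey's sampling argument [17]. Draw $v_1,\dots,v_M$ independently according to this convex combination. Then
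$$\mathbb E\|z-\bar x(\mathbf k^*)\|^2\le4\Lambda_1^2\eta^2/M=\eta^2/64.$$
So one of the enumerated points $z$ lies within $\eta/8$ of $\bar x(\mathbf k^*)$. For this point,
$$\Phi(\mathbf k(z))-\|\bar x(\mathbf k(z))-z\|^2\ge\Phi^*-\eta^2/64.$$
Thus $\mathbf k(z)$ is $\eta/8$-optimal, and $\bar x(\mathbf k(z))$ lies within $\eta/4$ of $\bar x(\mathbf k^*)$. This candidate is not discarded, and all remaining candidates have $\Phi\ge\Phi^*-\eta^2/32$. This proves property 1 for $\eta/2$. Property 2 holds by construction, and property 3 follows from the maximality of the new list.

The values of $\Phi$ have a common denominator $Q$ of polynomial bit length. After polynomially many rounds we have $\eta^2<1/Q$, and then every tuple in $\mathcal L$ is optimal. Each round forms at most $n^{2M}|\mathcal L|$ candidates, and Proposition 3.7 bounds $|\mathcal L|$. All computations involve only inner products of rational combinations of the given points, with coefficients of polynomial length. ∎

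Theorem 3.2 follows from Lemma 3.5 and Theorem 3.8, with $r=d+1$ and $\Lambda=\sqrt\kappa$.

### 3.5. Some remarks on the method

It is essential that the components of one mixture share a generator, as they do in [6]. To see this, map $x\in\{0,1\}^h$ to the quantile function that takes the value $2h+i+x_i$ on the $i$th of $h$ equal subintervals. This map multiplies all distances by $h^{-1/2}$, and its images have tail ratio at most $2$. The barycenter problem is NP-hard for measures on $\{0,1\}^h$ [4]. So if each component could have its own generator, (2.2) would be NP-hard with $d=1$ and $\kappa=2$.

The method also extends the theorem of [3] for ordinary barycenters.

**Corollary 3.9.** *Fix $r$ and $L<\omega_r$. Consider discrete measures with rational data on $\mathbb R^r\times\mathbb R^h$, each supported on the graph of its own $L$-Lipschitz map from a subset of $\mathbb R^r$ to $\mathbb R^h$. Their exact Wasserstein barycenter can be computed in time polynomial in the input length, with an exponent independent of $h$.*

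*Proof.* Let $E=\mathbb R^r$. For an $\eta$-coherent pair, put $Y=\sum_j\|P\xi_j\|$. Then $\sum_j\|\xi_j-P\xi_j\|\le LY$. Inequality (3.2) uses only coherence, and it gives
$$\omega_r^2Y^2\le\delta^2+L^2Y^2+4\eta^2.$$
Hence the points are tame with $\Lambda=\max\{1,L(\omega_r^2-L^2)^{-1/2}\}$, and Theorem 3.8 applies. ∎

## 4. Lower bounds for the barycenter problem

The Exponential Time Hypothesis (ETH) states that, for some $\varepsilon>0$, no algorithm solves 3-SAT with $v$ variables in time $O(2^{\varepsilon v})$.

**Theorem 4.1.**

1. *For every fixed $d\ge1$, computing $MRW_2^2$ is NP-hard, even if the $\lambda_j$ are equal and every mixture has two equally weighted components.*
2. *Under ETH there are constants $\varepsilon_0>0$ and $\kappa_0$ with the following property. For all $d\ge1$ and $\kappa\ge\kappa_0$, no algorithm computes $MRW_2^2$ in time $O(\ell^{\varepsilon_0d\kappa})$ on all inputs in $\mathbb R^d$ with tail ratios at most $\kappa$.*

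We reduce from the *zero-sum coupling problem*, a form of joint mixability [20]. Its input is a list $\theta_1,\dots,\theta_h$ of distributions with rational weights on the integers in $[-U,U]$, where $U\ge1$ is an integer. It asks for a coupling $(\sigma_1,\dots,\sigma_h)$ with $\sum_i\sigma_i=0$ almost surely. The use of geometrically growing weights below recalls the hardness proofs for quadratic programs with one negative eigenvalue [15].

**Lemma 4.2.** *From such an input and an integer $d\ge1$, one can construct in polynomial time $N=2h$ radial mixtures on $\mathbb R^d$, with $\lambda_j=1/N$ and tail ratios at most $9\lceil h/d\rceil$, together with rationals $V$ and $\gamma>0$, such that:*

- *$MRW_2^2\le V+\gamma/3$ if a zero-sum coupling exists;*
- *$MRW_2^2\ge V+2\gamma/3$ otherwise.*

*The mixtures $\mu_i$ and $\mu_{h+i}$ have the same weights as $\theta_i$.*

*Proof.* Split $\{1,\dots,h\}$ into $d$ groups of size at most $g=\lceil h/d\rceil$. Write $i\sim j$ if $i$ and $j$ lie in the same group. Let $e(i)$ be the coordinate vector of $\mathbb R^d$ assigned to the group of $i$. Put $a_i=(20hU)^i$.

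**The generators.** Let $t\in(0,1)$ be a small rational, to be chosen later. On $(0,1)$, define
$$f_k=t^{-k}\mathbf 1_{(1-t^{2k},\,1)}-t^k,\qquad k=1,\dots,h(h-1).$$
These functions are nondecreasing, have mean zero, and are at least $-t$. They are almost orthonormal, since $\langle f_k,f_l\rangle=t^{|k-l|}-t^{k+l}$ differs from $\delta_{kl}$ by at most $t$. Relabel them as $f_{ij}$, indexed by the ordered pairs $i\ne j$. Set
$$(\alpha_{ij},\beta_{ij})=\begin{cases}\big(\tfrac13(8+\tfrac1{a_ia_j}),\,3\big),&i\sim j,\\[2pt] \big(\tfrac1{a_i},\tfrac1{a_j}\big),&i\not\sim j,\end{cases}$$
$$q_i=1+\sum_{j\ne i}\alpha_{ij}f_{ij},\qquad q_{h+j}=1+\sum_{i\ne j}\beta_{ij}f_{ij}.$$
If $9h^2t\le1$, these are positive nondecreasing functions with mean $1$, so they define generators.

Their Gram matrix $G$ is entrywise within $9h^2t$ of the matrix $G^0$ that would result from orthonormal $f_{ij}$. For $i\neq j$ we have
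$$G^0_{i,h+j}=G^0_{h+j,i}=1+8\cdot\mathbf 1_{i\sim j}+\frac1{a_ia_j},$$
and all other off-diagonal entries of $G^0$ equal $1$. Its diagonal entries are at most $2+9(g-1)$. Hence the tail ratios are less than $9g$.

**The mixtures.** The components of $\mu_i$ are indexed by the atoms $\sigma_i$ of $\theta_i$. Those of $\mu_{h+i}$ are indexed by the atoms $\tau_i$ of the reflection of $\theta_i$. They carry the weights of these atoms, and their centers and scales are
$$(m,c)=Na_i\big(2\sigma_ie(i),\ \sigma_i+2U\big)\qquad\text{and}\qquad(m,c)=Na_i\big(-2\tau_ie(i),\ \tau_i+2U\big).$$

**The cost.** We first compute with $G^0$ in place of $G$. Write $\equiv$ for equality up to a sum of functions of single variables. Such a sum has the same integral under every coupling. With $v_i=\sigma_i+\tau_i$, and with $I$ running over the groups,
$$\begin{aligned}\|\bar x\|^2&\equiv4\sum_I\Big(\sum_{i\in I}a_i(\sigma_i-\tau_i)\Big)^2+\Big(\sum_ia_iv_i\Big)^2+16\sum_{i\ne j,\ i\sim j}a_ia_j\sigma_i\tau_j+2\sum_{i\ne j}\sigma_i\tau_j\\&\equiv4\sum_I\Big(\sum_{i\in I}a_iv_i\Big)^2+\Big(\sum_ia_iv_i\Big)^2-8\sum_ia_i^2v_i^2+2\sum_{i\ne j}\sigma_i\tau_j.\end{aligned}$$
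Therefore $\operatorname{cost}\equiv F$, where
$$F=8\sum_ia_i^2v_i^2-4\sum_I\Big(\sum_{i\in I}a_iv_i\Big)^2-\Big(\sum_ia_iv_i\Big)^2+2\sum_i\sigma_i^2-2\sum_{i\ne j}\sigma_i\tau_j.$$
Let $V$ be the integral of the single-variable terms in $\operatorname{cost}-F$. It is computable in polynomial time.

If $v=0$, then $F=2(\sum_i\sigma_i)^2$. Otherwise, let $i$ be the largest index with $v_i\ne0$. Since $|v_j|\le2U$, we have $\sum_{j<i}a_j|v_j|\le a_i/5$, and so $\sum_ja_j|v_j|\le\frac65a_i|v_i|$. Consequently
$$F\ge\Big(8-5\cdot\frac{36}{25}\Big)a_i^2v_i^2-2h^2U^2\ge318h^2U^2>0.$$
Thus $F$ is a nonnegative integer, and it vanishes exactly when $\tau=-\sigma$ and $\sum_i\sigma_i=0$. The minimum of $\sum_{\mathbf k}w_{\mathbf k}F(\mathbf k)$ over couplings is therefore zero exactly when a zero-sum coupling exists.

Let $Q$ be a common denominator of the weights. By Cramer's rule, the nonzero entries of a vertex of $\Pi$ are at least $\gamma=1/(Q\,n!)$. A nonzero minimum is therefore at least $\gamma$.

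Finally, replacing $G^0$ by $G$ changes each cost by at most $18h^2t\,(\max c_j^k)^2$. Choose $t$ so that this equals $\gamma/3$. Then $9h^2t\le1$, and all numbers have polynomial bit length. ∎

*Proof of Theorem 4.1.* The NP-hard problem PARTITION asks whether positive integers $s_1,\dots,s_h$ have a signed sum equal to zero. Let $\theta_i$ be uniform on $\{\pm s_i\}$. A solution and its negative, each with probability $1/2$, form a zero-sum coupling. Conversely, any atom of a zero-sum coupling is a solution. Lemma 4.2 now proves the first statement.

For the second, we use the sparsification lemma [13] and the standard reduction from 3-SAT. Under ETH, they give $\varepsilon_1>0$ such that PARTITION with $n_0$ integers cannot be solved in time $2^{\varepsilon_1n_0}$ times any polynomial in the input length.

Given $d$ and $\kappa$, let $b$ be the largest integer with $2b+1\le d\lfloor\kappa/9\rfloor$. If $\kappa_0$ is large, then $b\ge d\kappa/20$. As in lower bounds for $k$-SUM [16], we split the integers into $b$ blocks. After padding with zeros, each block has a list $S_i$ of $K=2^{\lceil n_0/b\rceil}$ signed sums. We must decide whether there are $u_i\in S_i$ with $\sum_iu_i=0$.

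Choose an integer $B>2\sum_js_j$, and define $2b+1$ distributions as follows.

- For $i\le b$, the distribution $\theta_i$ is uniform on the list $S_i$ with $B$ appended.
- The distribution $\theta_{b+i}$ is the reflection of $\theta_i$.
- The distribution $\theta_{2b+1}$ has mass $1/(K+1)$ at each of $\pm bB$, and its remaining mass at $0$.

Suppose that $u=(u_1,\dots,u_b)$ is a solution. Give equal probability to the two vectors
$$(u,-B,\dots,-B,\,bB),\qquad(B,\dots,B,-u,\,-bB)$$
and to $K-1$ vectors $(u',-u',0)$, in which each $u_i'$ runs through the other entries of $S_i$. This is a zero-sum coupling.

Conversely, take an atom of a zero-sum coupling whose last coordinate is $bB$. Its entries from the lists $\pm S_i$ have total absolute value less than $B$. So the coordinates $b+1,\dots,2b$ must all equal $-B$, and none of the first $b$ coordinates can equal $B$. The first $b$ coordinates then form a solution.

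Lemma 4.2 turns this input into a barycenter problem with tail ratios at most $\kappa$. The time for the construction, and hence $\ell$, is at most $2^{C_0n_0/b}$ times a polynomial in the length of the PARTITION input, where $C_0$ is absolute. An algorithm with running time $O(\ell^{\varepsilon_0d\kappa})$ would thus solve PARTITION in time
$$2^{20C_0(\varepsilon_0+1/\kappa_0)n_0}$$
times a polynomial. This is a contradiction when $\varepsilon_0$ is small and $\kappa_0$ is large. ∎

The radii in Lemma 4.2 take finitely many values, whereas [6] works with continuous generators whose finite mixtures are identifiable. Both properties can be arranged. Convolve each generator with a centered isotropic Gaussian of exponentially small variance. The components move by an exponentially small amount in $W_2$, so a gap and the bound on the tail ratios survive. Approximating $MRW_2^2$ to polynomially many bits therefore remains hard.

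To check identifiability, take a linear relation among distinct translates and dilates of the smoothed generator. Apply the Fourier transform and divide by the Gaussian factor of the smallest scale. The terms of that scale form a compactly supported signed measure whose transform has Gaussian decay, so this measure is zero. Distinct translates of a probability measure are linearly independent, so the coefficients of these terms vanish. Induction on the scales finishes the argument.

## 5. Some examples of generators

**Log-concave generators.** If $\rho$ is log-concave, then so is the density of $R$, which is proportional to $s^{d-1}\rho(s)$. A nonnegative random variable with a log-concave density satisfies $\mathbb ER^2\le2(\mathbb ER)^2$ [14]. Hence $\kappa(\rho)\le2$. This covers the Gaussian and all the compactly supported generators $(1-s^2)_+^{1/\beta}$ of [6].

**Inverse multi-quadratic generators.** Let $\rho(s)=(1+s^2)^{-\beta}$ with $a=2\beta-d>2$. Up to scale, $R=\chi_d/\chi_a$ with independent chi variables. We have $\mathbb E\chi_d^2\le2(\mathbb E\chi_d)^2$ by log-concavity, $\mathbb E\chi_a^{-2}=1/(a-2)$, and $\mathbb E\chi_a^{-1}\ge a^{-1/2}$ by Jensen's inequality. Therefore
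$$\kappa(\rho)\le\frac{2a}{a-2}.$$
In particular, $\kappa(\rho)\le6$ for every $\beta\ge(d+3)/2$.

For these generators $G$ is usually irrational, and the following version of Theorem 3.2 applies.

**Corollary 5.1.** *Fix $d$ and $\kappa$. Suppose that the weights are rational, the tail ratios are at most $\kappa$, and the centers and scales are bounded by $U\ge1$. Given $m$, $c$ and $G$ to $O(\log(N\kappa dU/\varepsilon))$ bits, one can compute a mixture whose barycenter objective is within $\varepsilon\in(0,1)$ of the optimum. The running time is polynomial in $n$, the length of the weights and $\log(U/\varepsilon)$.*

*Proof.* Round $m$ and $c$ to accuracy $\zeta$. Round the entries of $G$ upward by at most $\zeta$, keeping the matrix symmetric, and add $N\zeta$ to its diagonal. The new matrix satisfies (2.3), so it is the Gram matrix of vectors of the form $\mathbf 1+\tilde q_j$ with $\tilde q_j\perp\mathbf 1$. For small $\zeta$, its diagonal entries are at most $\kappa+1$. Lemma 3.5 and Theorem 3.8 therefore apply to the rounded data.

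The set of couplings is unchanged, and each cost changes by $O(N\kappa dU^2\zeta)$. Choose $\zeta$ so that this change is at most $\varepsilon/2$. The computed coupling is then within $\varepsilon$ of optimal for (2.2). The mixture it defines from the true components has objective at most its cost. ∎

## 6. Conclusions and remarks

The cost of allowing a different generator for each mixture is governed by the tail ratio. Under ETH, the best possible exponent is $\Theta(d\kappa)$ once $\kappa$ exceeds $\log d$ and an absolute constant. Arbitrarily many log-concave generators can be combined in polynomial time in fixed dimension, while unrestricted generators make the problem NP-hard on the line.

Several points remain open. We do not know whether the term $d\log d$ can be removed. Our hard instances use exponentially large numbers and specially constructed generators. They do not rule out fast approximation at low accuracy, and they do not settle the case of inverse multi-quadratic generators with $\beta$ approaching $d/2+1$. Finally, the absolute constants in Theorem 3.2 are large. For practical use, the algorithm would need to be simplified, perhaps by combining it with column generation [5] or with local methods for free-support barycenters [9, 18].
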